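# Bayesian Difference-in-Differences below the Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a difference-in-differences design with $p$ covariates, a trend function of smoothness $s_m$ and a propensity score of smoothness $s_\pi$. If $s_m+s_\pi<p/2$, no estimator of the average treatment effect on the treated is uniformly root-$n$ consistent. This paper determines the size of the set of trends responsible for the failure. For every such propensity score, a doubly robust posterior satisfies the efficient Bernstein–von Mises theorem outside a subset of the Hölder ball with volume at most $\exp(-n^{2(s_m+s_\pi)/p+o(1)})$. No estimator attains a better exponent. If the propensity score is only measurable, the optimal exponent is attained by the uncorrected posterior of one fixed Gaussian process prior. We deduce a sharp threshold on the information that treatment assignment may carry about the trend before root-$n$ estimation breaks down. For general priors, we prove a Bernstein–von Mises theorem for the uncorrected posterior at prior-typical truths, with no smoothness, rate or Donsker condition.

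*Keywords:* Difference-in-differences, Bernstein–von Mises theorem, curse of dimensionality, exceptional sets, mutual information.

## 1 Introduction

Under conditional parallel trends, the difference-in-differences (DiD) design identifies the average treatment effect on the treated (ATT) through a trend function, the conditional mean of the outcome change among controls. Breunig, Liu and Yu (2024), henceforth BLY, introduce two Bayesian procedures for this problem. Their outcome regression combines a Gaussian process prior with the Bayesian bootstrap and ignores the propensity score. It satisfies a Bernstein–von Mises (BvM) theorem when $\min(s_m,s_\pi)>p/2$. Their doubly robust procedure adjusts the prior and the posterior, and needs $\sqrt{s_ms_\pi}>p/2$.

Such conditions can be relaxed only so far. Uniform root-$n$ estimation is impossible when $s_m+s_\pi<p/2$ (Robins et al., 2009), so twenty covariates call for ten derivatives. Yet flexible Bayesian regressions work well in practice, a discrepancy stressed by Ray and van der Vaart (2020). In the simulations of BLY, the procedure with the weaker guarantee is often the better one. We therefore ask how much of the parameter space the impossibility result concerns, and whether Bayesian procedures fail on more of it than they must.

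Our main result answers both questions. Fix the joint law of treatment and covariates, and measure sets of trends by the uniform distribution on the wavelet coefficients of the Hölder ball. Suppose $s_m+s_\pi<p/2$ and put
$$a^*=2(s_m+s_\pi)/p .$$
With suitable pilot estimators, the doubly robust posterior satisfies the efficient BvM theorem outside a set of volume at most $\exp(-n^{a^*+o(1)})$ (Theorem 5.1). Conversely, for every estimator there is a design under which it misses the root-$n$ rate on a set that large (Theorem 6.1). For $s_\pi=0$, the plain outcome regression attains the bound, with a prior that depends on neither the data, the sample size nor the smoothness (Theorem 4.2). In particular, both procedures are efficient at almost every trend, however small $s_m>0$ is relative to $p$.

The exponent has an economic meaning. Treatment is assigned before the trend is realized, so it is natural to bound the information that the assignment rule carries about the trend. With $n^a$ nats of information, root-$n$ estimation is possible for $a<a^*$ and impossible for $a>a^*$ (Corollary 6.1). The classical threshold $s_m+s_\pi=p/2$ is the point where $a^*$ reaches one.

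We also treat general priors and likelihoods. Theorem 4.1 replaces the rate, complexity and prior stability assumptions of BLY by a qualitative condition on the prior. It gives the efficient BvM theorem for the uncorrected posterior outside sets of vanishing prior mass. Covariates may be discrete or infinite dimensional, and the propensity score may approach one.

Existing efficiency results for Hölder models concern the region on or above the threshold. Liu et al. (2017) obtain efficiency whenever $s_m+s_\pi>p/2$ by higher order influence functions; see also Newey and Robins (2018). Han and Ding (2026) treat least squares imputation under a product rate condition. BvM theorems under rate or smoothness conditions appear in Castillo and Rousseau (2015), Ray and van der Vaart (2020), Breunig, Liu and Yu (2025), Yiu et al. (2025) and Rosa (2026).

The closest earlier work is Ritov et al. (2014). They revisit the critique of Robins and Ritov (1997) and extend the theorem of Doob (1949): if a uniformly root-$n$ consistent estimator exists, the posterior is root-$n$ consistent at prior-almost every truth. That result gives neither efficiency nor coverage, and for other functionals the BvM theorem can fail at truths drawn from the prior (Cox, 1993; Freedman, 1999). Ritov et al. (2014) and Linero (2021) also observe that independently drawn rough functions are nearly orthogonal, and warn against building this into a prior. Our results quantify how much dependence can be tolerated.

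Section 2 sets up the model and Section 3 describes the procedures. Sections 4 and 5 give their theory, and Section 6 establishes optimality. Appendix A contains the main proofs and Appendix B the supporting lemmas.

## 2 Setup

### 2.1 The Model

We observe $n$ i.i.d. copies of $(Y,D,X)$, where $Y$ is the change in the outcome between the two periods, $D$ is the treatment indicator and $X$ takes values in a standard Borel space. We call the law $G$ of $(D,X)$ the *design*. Write $\bar\pi=P(D=1)$, let $G_d$ be the law of $X$ given $D=d$, and put $G_df=\int f\,dG_d$. Define
$$m(x)=E[Y\mid D=0,X=x],\qquad v(x)=\operatorname{Var}(Y\mid D=0,X=x),\qquad U=Y-m(X).$$
With no anticipation and conditional parallel trends, the ATT is $\tau=E[U\mid D=1]$.

**Assumption 1.** $0<\bar\pi<1$, $E[Y^2\mid D=1]<\infty$, and $\omega=dG_1/dG_0$ exists with $G_0\omega^2<\infty$.

The function $\omega$ is proportional to the odds of the propensity score. Let $n_1,n_0$ be the group sizes, and let $\mathbb P_1,\mathbb P_0$ denote averages over treated and control units. The centering
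$$T_n=\mathbb P_1U-\mathbb P_0[\omega U]$$
satisfies $\sqrt n(T_n-\tau)\rightsquigarrow N(0,V)$, where
$$V=V_1+\frac{G_0[\omega^2v]}{1-\bar\pi},\qquad V_1=\frac{\operatorname{Var}(U\mid D=1)}{\bar\pi}.$$
This $V$ is the efficiency bound (Sant'Anna and Zhao, 2020).

### 2.2 A Bayesian Framework

We use the parametrization of BLY. One parameter is the law $F$ of $(DY,D,X)$, which is handled by the Bayesian bootstrap. The other is the conditional law of the control outcomes, which has an independent prior. Whenever the latter varies in a statement below, $F$ stays fixed.

For a posterior draw $\tau^*$ of the ATT, put
$$\Delta_n(V')=E\,d_{BL}\big(\mathcal L(\sqrt n(\tau^*-T_n)\mid\text{data}),\,N(0,V')\big),$$
where $d_{BL}$ is the bounded Lipschitz distance. The efficient BvM theorem is the statement $\Delta_n(V)\to0$. More generally, suppose $\Delta_n(V')\to0$ and $V,V'>0$. Then the posterior median is efficient, and the equal-tailed credible interval $\mathcal C_n(\alpha)$ has limiting coverage
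$$2\Phi\big(\Phi^{-1}(1-\alpha/2)\sqrt{V'/V}\big)-1. \tag{2.1}$$

### 2.3 Hölder Balls and Their Volume

Except in Sections 4.1 and 4.2, $X\in[0,1]^p$. Let $(\psi_{jk})$, with levels labeled $j\ge0$, be a sufficiently regular orthonormal wavelet basis of $L^2[0,1]^p$ (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, Section 4.3). We use the following properties.

- Level $j$ has of the order of $2^{jp}$ functions.
- Each is supported in a cube of side $\lesssim2^{-j}$, which meets boundedly many other such cubes of that level.
- $\|\partial^a\psi_{jk}\|_\infty\lesssim2^{j(p/2+|a|)}$ for $|a|\le p+1$, and $\int\psi_{jk}=0$ for $j\ge1$.

For $0<s_m\le p/2$, the unit Hölder–Zygmund ball is
$$\mathcal M=\Big\{\sum_{j,k}2^{-j(s_m+p/2)}z_{jk}\psi_{jk}:\ |z_{jk}|\le1\Big\}.$$
The series converges uniformly, and $\mathcal M$ is compact in the supremum norm. The *volume* $\mu$ is the law under which the $z_{jk}$ are independent and uniform on $[-1,1]$.

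Fix $C_0\ge2$. For $0\le s_\pi\le p$, let $\mathcal G(s_\pi)$ contain the designs for which $1/C_0\le\bar\pi\le1-1/C_0$, the law $G_0$ has a density $g_0$ between $1/C_0$ and $C_0$, and $\|\omega\|_{C^{s_\pi}}\le C_0$. For $s_\pi=0$, the last condition means only that $\omega$ is measurable and bounded by $C_0$. No smoothness of $g_0$ is assumed.

## 3 Bayesian Methodology

### 3.1 Bayesian Outcome Regression

The first procedure is that of BLY.

**Algorithm 1.**

(a) Draw $m^*$ from the posterior of the trend given the control units.

(b) Draw independent standard exponential weights $e_i$.

(c) Return $\tau^*=\mathbb P_1[e\,(Y-m^*(X))]/\mathbb P_1e$.

For the Hölder results we use the working likelihood $N(m(X),\sigma^2)$, with $\sigma>0$ fixed, and the prior
$$W=\sum_{j,k}\sqrt{q_j}\,w_{jk}\psi_{jk},\qquad q_j=2^{-jp}(1+j)^{-4},\qquad w_{jk}\overset{iid}{\sim}N(0,1). \tag{3.1}$$
It has continuous paths and a bounded covariance kernel $K$.

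### 3.2 Doubly Robust Bayesian DiD

The second procedure uses the prior adjustment and posterior correction of BLY. We supply it with a pilot estimator of $\omega$ that has very fine resolution and is almost unbiased for a projection of $\omega$.

Put $\ell=\lceil\log n\rceil$ and $n_b=\lfloor n/\ell^4\rfloor$. An independent auxiliary sample consists of $\ell^3$ batches, each with $n_b$ treated and $n_b$ control units, and one further batch of $n_b$ controls. Its size is $o(n)$, so it can be split off from the data at no first order cost.

Let $h$ be a power of two with $h^{-p}\asymp n/\ell^6$. Let $\mathbb V$ be the space of piecewise polynomials of degree at most $p$ on the dyadic cubes of side $h$. Let $R(x,x')$ be the kernel of the projection onto $\mathbb V$ in $L^2[0,1]^p$. Starting from $\omega_0=0$, use batch $l$ to compute
$$\omega_l(x)=\omega_{l-1}(x)+\ell^{-1}\Big(\mathbb P_1^{(l)}[R(x,X)]-\mathbb P_0^{(l)}[\omega_{l-1}(X)R(x,X)]\Big), \tag{3.2}$$
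and set $\widehat\omega=\omega_{\ell^3}$. From the extra batch, let $\widehat m$ be the cellwise mean of $Y$ on a dyadic partition with of the order of $\sqrt n$ cubes, set to zero on empty cubes.

**Algorithm 2.**

(a) Run Algorithm 1 with the working likelihood $N(m(X),\sigma^2)$ and the prior $m=W+\lambda\widehat\omega$, where $\lambda\sim N(0,1)$ is independent of $W$.

(b) Return $\check\tau^*=\tau^*-\mathbb P_1[\widehat m-m^*]+\mathbb P_0[\widehat\omega(\widehat m-m^*)]$.

Neither algorithm uses $s_m$, $s_\pi$ or $C_0$.

**Remark 3.1 (Relation to Frequentist Estimators).** Recursion (3.2) evaluates a Neumann series for an inverse Gram matrix, with fresh data in each factor. This device underlies the estimators of Liu et al. (2017). The use of separate samples for the two pilots follows Newey and Robins (2018).

## 4 Theory for Bayesian Outcome Regression

### 4.1 High-level Assumptions

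Let the control outcomes have a conditional law $Q_\theta(\cdot\mid x)$ with a jointly measurable density. Let $\Pi$ be a fixed prior on a standard Borel parameter space. Write $P_\theta=G_0\otimes Q_\theta$ for the law of a control observation, and index $m,v,\tau,V$ by $\theta$.

**Assumption 2 (Moments).** $G_0[(1+\omega^2)(m_\theta^2+v_\theta)]<\infty$ for $\Pi$-almost every $\theta$.

Call a jointly measurable function $g_\theta(x,y)$ a *prior score* if there are measurable maps $\phi_t$ of the parameter space into itself such that

1. $\|\Pi\circ\phi_t^{-1}-\Pi\|_{TV}\to0$ as $t\to0$;
2. for $\Pi$-almost every $\theta$, the path $t\mapsto P_{\phi_t(\theta)}$ passes through $P_\theta$ at $t=0$ and is differentiable in quadratic mean there, with score $g_\theta$.

**Assumption 3 (Dense Prior Scores).** There are prior scores $g^k$ such that $P_\theta\big(g^k_\theta-\omega(x)(y-m_\theta(x))\big)^2\to0$ in $\Pi$-probability as $k\to\infty$.

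No rate of approximation is required. The next result shows that the assumption is mild.

**Proposition 4.1 (Conditionally Gaussian Priors).** *Let the covariate space $\mathcal X$ be compact metric, let $\theta=(\gamma,\eta)$, and let*
$$Q_\theta(dy\mid x)\propto e^{\eta(x)y}Q^0_\gamma(dy\mid x),\qquad\sup_x\int e^{M|y|}Q^0_\gamma(dy\mid x)<\infty\quad\text{for all }\gamma,M.$$
*Let $\gamma$ have any prior. Given $\gamma$, let $\eta$ be a Gaussian element of $C(\mathcal X)$ with full support. Then Assumptions 2 and 3 hold for every design satisfying Assumption 1.*

This covers normal, Bernoulli and Poisson outcomes, as well as unknown error distributions. It allows squared exponential priors with any hyperprior on positive length scales. It also allows any prior on $C(\mathcal X)$ to which an independent Gaussian process of full support is added.

### 4.2 A BvM Theorem for General Priors

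**Theorem 4.1.** *Let Assumptions 1–3 hold, and compute $\Delta_n$ for Algorithm 1 with true parameter $\theta$. Then*
$$\int\Delta_n(V_\theta)\,d\Pi(\theta)\to0.$$
*If $V_\theta>0$ almost everywhere, the frequentist coverage of $\mathcal C_n(\alpha)$, as a function of $\theta$, converges to $1-\alpha$ in $L^1(\Pi)$.*

The conclusion is stronger than correct coverage on average over the prior. The truths at which coverage differs from the nominal level by any given amount have vanishing prior mass.

### 4.3 Exponentially Small Exceptional Sets under a Working Likelihood

We now use the prior (3.1). The truth need not resemble a draw from this prior, and the likelihood may be misspecified.

**Assumption 4 (Errors).** Among controls, the conditional law of $U$ given $X$ is held fixed as $m$ varies, and its variance $v$ is bounded.

Put $V^\sigma=V_1+\sigma^2G_0\omega^2/(1-\bar\pi)$, so that $V^\sigma=V$ when $v\equiv\sigma^2$. The powers of $\log n$ below have not been optimized.

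**Theorem 4.2.** *Let $G\in\mathcal G(0)$. There are sets $\mathcal N_n\subset\mathcal M$, which depend on the data generating process only through $G$, such that*
$$\mu(\mathcal N_n)\le\exp\big(-n^{2s_m/p}/\log^{20}n\big)$$
*for large $n$ and, under Assumptions 1 and 4, Algorithm 1 with the prior (3.1) satisfies*
$$\sup_{m\in\mathcal M\setminus\mathcal N_n}\Delta_n(V^\sigma)\to0.$$
*In particular, $\Delta_n(V^\sigma)\to0$ for $\mu$-almost every $m$.*

**Remark 4.1 (Misspecified Likelihood).** BLY conjecture that their BvM theorem extends to a Gaussian working likelihood under suitable assumptions. For the prior (3.1), Theorem 4.2 identifies what is needed. Outside the exceptional sets, the posterior median is efficient for all error laws allowed by Assumption 4. By (2.1), coverage is exact if and only if $\sigma^2=G_0[\omega^2v]/G_0\omega^2$. Non-normality is harmless, while heteroskedasticity calls for this weighted variance.

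## 5 Theory for the Doubly Robust Bayesian Method

Smoothness of the propensity score shrinks the exceptional set further. Here $\Delta_n$ refers to $\check\tau^*$, and the data include the auxiliary sample.

**Theorem 5.1.** *Let $G\in\mathcal G(s_\pi)$, let $\bar\omega$ be the projection of $\omega$ onto $\mathbb V$ in $L^2(G_0)$, and define*
$$\mathcal N_n(G)=\big\{m\in\mathcal M:\sqrt n\,|G_0[(\omega-\bar\omega)m]|>1/\log n\big\}.$$

*(i) Under Assumptions 1 and 4, Algorithm 2 satisfies $\sup_{m\in\mathcal M\setminus\mathcal N_n(G)}\Delta_n(V^\sigma)\to0$.*

*(ii) If $s_m+s_\pi\le p/2$, then for large $n$*
$$\sup_{G\in\mathcal G(s_\pi)}\mu(\mathcal N_n(G))\le\exp\big(-n^{2(s_m+s_\pi)/p}/\log^{20}n\big).$$

*(iii) If $s_m+s_\pi>p/2$, then $\mathcal N_n(G)$ is empty for large $n$.*

Part (iii) matches the frequentist range of Liu et al. (2017). Part (ii) continues the result through the whole region below it.

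**Remark 5.1 (Choice of Volume).** The bounds in Theorems 4.2 and 5.1 use only that the $z_{jk}$ are independent, centered and bounded by one. They also hold if $\mu$ is obtained from any fixed $m\in\mathcal M$ by randomizing the signs of its coefficients.

## 6 Optimality

In this section the control errors are standard normal, and the treated outcomes are standard normal and independent of $X$. Write $P_{m,G}$ for the resulting law. We assume $a^*=2(s_m+s_\pi)/p<1$.

**Theorem 6.1.** *For every sequence of estimators $\widetilde\tau_n$ there is a fixed design $G\in\mathcal G(s_\pi)$ such that, for infinitely many $n$,*
$$\mu\Big\{m:\ P_{m,G}\big(\sqrt n|\widetilde\tau_n-\tau|>\log n\big)\ge\tfrac14\Big\}\ \ge\ \exp\big(-n^{a^*}\log^{20}n\big).$$

Thus the exponents in Theorems 4.2 and 5.1 cannot be improved by any method, Bayesian or not.

Now let nature draw $(m,G)$ jointly. Let $\mathcal Q(\kappa)$ contain the laws on $\mathcal M\times\mathcal G(s_\pi)$ for which $E\,\mathrm{KL}(\mathcal L(m\mid G),\mu)\le\kappa$. When $m$ has marginal law $\mu$, this quantity is the mutual information between the trend and the design. Put
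$$r_n(\kappa,M)=\inf_{\widetilde\tau_n}\sup_{Q\in\mathcal Q(\kappa)}\int P_{m,G}\big(\sqrt n|\widetilde\tau_n-\tau|>M\big)\,dQ .$$

**Corollary 6.1.** *If $a<a^*$, then $r_n(n^a,M_n)\to0$ for every $M_n\to\infty$. If $a>a^*$, then $\liminf_n r_n(n^a,\log n)\ge1/2$.*

The constraint leaves room for strong confounding. For instance, the design may dictate the signs of any $n^a$ wavelet coefficients of the trend. The idea of bounding a selection bias by mutual information is familiar from adaptive data analysis (Russo and Zou, 2016).

## 7 Conclusion

Below the smoothness threshold, the failure of root-$n$ inference in DiD can be confined to an exponentially small set of trends, and Bayesian procedures attain the best exponent. This set depends on the design, so the results do not give uniform validity over the Hölder ball, which remains impossible. We have not determined the exact logarithmic factors, and the theory does not cover hyperparameters chosen by maximizing the marginal likelihood.

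## A Proofs of Main Results

In proving the BvM theorems we condition on the treatment indicators. The two groups are then independent i.i.d. samples, and $N:=n_0$ satisfies $N/n\to1-\bar\pi$. A term that is $o_P(1)$ under the joint law of the data and the posterior draw changes the expected bounded Lipschitz distance by $o(1)$. To prove uniformity in $m$, we let $m$ vary with $n$. By compactness of $\mathcal M$, we may assume that it converges uniformly.

For a finite signed measure $\nu$ on $[0,1]^p$, put $|\nu|_j^2=\sum_k\nu(\psi_{jk})^2$. Hoeffding's inequality gives
$$\mu\{m:|\nu(m)|>t\}\le2\exp\Big(-\frac{t^2}{2\|\nu\|_*^2}\Big),\qquad\|\nu\|_*^2=\sum_j2^{-j(2s_m+p)}|\nu|_j^2. \tag{A.1}$$
The gain of $p/2$ derivatives in this norm is the one known from average-case numerical integration (Ritter, 2000).

**Proof of Theorem 4.1.** Work under the joint law in which $\theta\sim\Pi$, the controls $Z^N$ are drawn from $P_\theta^N$, and $\theta^*$ is a posterior draw. Then $(\theta^*,Z^N)$ and $(\theta,Z^N)$ have the same law.

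If $c(\theta)$ is a measurable function of $P_\theta$, the strong law makes it almost surely a function of the infinite sequence of controls. Martingale convergence then gives Doob's conclusion
$$c(\theta^*)-c(\theta)\to0\quad\text{in probability}. \tag{A.2}$$

*Step 1: Expansion.* Regard $m_\theta$ as an element of the separable space $L^2((1+\omega^2)G_0)$. It is a measurable function of $P_\theta$, because its inner product with $f$ equals $P_\theta[yf(x)(1+\omega^2(x))]$.

Fix $\epsilon>0$, and let $\bar m_\theta$ be the first member of a dense sequence that lies within $\epsilon$ of $m_\theta$. Applying (A.2) to its index shows that $\bar m_{\theta^*}=\bar m_\theta$ with probability tending to one. The variable $\sqrt N(\mathbb P_0-G_0)[\omega(m_\theta-\bar m_\theta)]$ has second moment at most $\epsilon^2$. By equality in law, so does its counterpart with $\theta^*$. Since $\epsilon$ is arbitrary,
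$$G_1(m_{\theta^*}-m_\theta)^2=o_P(1),\qquad\sqrt N(\mathbb P_0-G_0)[\omega(m_{\theta^*}-m_\theta)]=o_P(1).$$
Put $g_\theta=\omega(x)(y-m_\theta(x))$, $S_N(\theta)=\sqrt N\,\mathbb P_0g_\theta$ and $I_\theta=P_\theta g_\theta^2$. Lemma B.1 now yields
$$\sqrt n(\tau^*-T_n)=B_n+\sqrt{n/N}\,S_N(\theta^*)+o_P(1). \tag{A.3}$$

*Step 2: Shifting the prior.* We adapt the change of variables of Castillo and Rousseau (2015) to the joint law. Fix $t\in\mathbb R$ and a prior score $g^k$ with maps $\phi$. Let $L_N$ be the likelihood ratio of $P^N_{\phi_{t/\sqrt N}(\theta)}$ to $P_\theta^N$. Differentiability in quadratic mean implies (van der Vaart, 1998, Lemma 25.14)
$$\log L_N=t\sqrt N\,\mathbb P_0g_\theta^k-\tfrac12t^2P_\theta(g^k_\theta)^2+o_P(1). \tag{A.4}$$
Thus $L_N$ converges in law to a variable of mean one. As $EL_N\le1$, it follows that $EL_N\to1$.

Let $\bar P$ and $\bar P'$ be the marginal laws of $Z^N$ under $\Pi$ and $\Pi\circ\phi_{t/\sqrt N}^{-1}$. The measure $E[L_N\mid Z^N]\,d\bar P$ is bounded above by $\bar P'$ and has mass $EL_N$. Also $\|\bar P'-\bar P\|_{TV}\to0$ by the definition of a prior score. Hence
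$$E\big|E[L_N\mid Z^N]-1\big|\to0. \tag{A.5}$$

*Step 3: Passing to the limit of the scores.* Put $\Lambda_N=\exp(tS_N(\theta)-t^2I_\theta/2)$. For $M>0$, let $\delta_{N,k}=E|\Lambda_N\wedge M-L_N\wedge M|$. By (A.4) and Assumption 3, $\lim_k\limsup_N\delta_{N,k}=0$. Moreover,
$$E[L_N-L_N\wedge M]\le1-E[\Lambda_N\wedge M]+\delta_{N,k}.$$
Together with (A.5), these facts give
$$\limsup_NE\big|E[\Lambda_N\wedge M\mid Z^N]-1\big|\le1-E[\Lambda\wedge M], \tag{A.6}$$
where $\Lambda$ is the limit in law of $\Lambda_N$. Since $E\Lambda=1$, the right side vanishes as $M\to\infty$.

*Step 4: Identifying the limit.* Let $H_N$ be the posterior law of $(S_N(\theta^*),I_{\theta^*})$. Its mean measure is the law of $(S_N(\theta),I_\theta)$, so the sequence of random pairs $(H_N,I_\theta)$ is tight. Let $(H,I)$ be a subsequential limit in law. By (A.2), the second marginal of $H$ is the point mass at $I$.

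The function $(x,i)\mapsto e^{tx-t^2i/2}\wedge M$ is bounded and continuous. Passing to the limit in (A.6) and letting $M\to\infty$ therefore gives $\int e^{tx}dH=e^{t^2I/2}$ almost surely, for all rational $t$. The first marginal of $H$ is thus $N(0,I)$.

Consequently, the distance between the posterior law of $S_N(\theta^*)$ and $N(0,I_\theta)$ tends to zero in probability. Given $\theta$ and the data, $B_n$ is independent of $\theta^*$. Since $I_\theta=G_0[\omega^2v_\theta]$, (A.3) proves the first claim.

If $V_\theta>0$ almost everywhere, the coverage event differs from $\{\sqrt n|T_n-\tau_\theta|\le\Phi^{-1}(1-\alpha/2)\sqrt{V_\theta}\}$ by an event of vanishing joint probability. The central limit theorem and dominated convergence give the second claim. ∎

**Proof of Proposition 4.1.** The exponential moment condition makes $m_\theta$ and $v_\theta$ bounded, which gives Assumption 2.

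Let $K_\gamma$ be the conditional covariance kernel. Full support means that its reproducing kernel Hilbert space is dense in $C(\mathcal X)$. Thus the rational linear combinations of $K_\gamma(\cdot,x)$, with $x$ in a countable dense set, are dense in $L^2(G_0)$. Let $f_\gamma$ be the first such combination within $1/k$ of $\omega$. This choice is measurable in $\gamma$.

Put $\phi_t(\gamma,\eta)=(\gamma,\eta+tf_\gamma)$. By the Cameron–Martin theorem, the conditional total variation distance is at most $|t|$ times the Hilbert space norm of $f_\gamma$. Dominated convergence gives property 1. The root densities along the path are continuously differentiable, and the Fisher information is finite and continuous. Hence the path is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), with score $f_\gamma(x)(y-m_\theta(x))$. The squared error in Assumption 3 is at most $\|v_\theta\|_\infty/k^2$. ∎

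**Proof of Theorem 4.2.** Let $\widehat a$, $\Gamma$, $\nu$ and $A_N$ be as in Lemma B.3. On $A_N$, use the first bound in (B.2) for $2^{jp}>N$ and the second for $2^{jp}\le N$. Since $s_m\le p/2$,
$$\begin{aligned}\|\nu\|_*^2&\lesssim\log N\sup_{2^{jp}>N}2^{-2js_m}(1+j)^4+\frac{\log^3N}{N}\max_{2^{jp}\le N}2^{j(p-2s_m)}(1+j)^8\\&\lesssim N^{-2s_m/p}\log^{11}N.\end{aligned}$$
Define
$$\mathcal N_N'=\Big\{m\in\mathcal M:\ P\big(A_N,\ |\nu(m)|>1/\log N\big)>1/\log N\Big\}.$$
By (A.1), Fubini's theorem and Markov's inequality,
$$\mu(\mathcal N'_N)\le2\log N\,\exp\big(-cN^{2s_m/p}/\log^{13}N\big).$$
Let $\mathcal N_n$ be the union of the sets $\mathcal N_N'$ over $n/(2C_0)\le N\le n$. It obeys the stated volume bound, and $\nu(m)=o_P(1)$ uniformly outside it.

Since $\omega$ is bounded, Lemmas B.1 and B.2 give
$$\sqrt n(\tau^*-T_n)=B_n+\sqrt n\big(\mathbb P_0[\omega U]-G_1(m^*-m)\big)+o_P(1).$$
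Given the data, $\sqrt N(\mathbb P_0[\omega U]-G_1(m^*-m))$ is normal and independent of $B_n$. Its variance is $\Gamma(\widehat a)$, which tends to $\sigma^2G_0\omega^2$ by Lemma B.3. Its mean is
$$\nu(m)-\sqrt N\,\mathbb P_0[(\widehat a-\omega)U].$$
Given the covariates, the last term is centered with variance at most $\|v\|_\infty\mathbb P_0(\widehat a-\omega)^2=o_P(1)$. This proves the uniform claim. The volumes $\mu(\mathcal N_n)$ are summable, so the Borel–Cantelli lemma gives the last assertion. ∎

**Proof of Theorem 5.1.** (i) By Lemma B.4, we may work on the event $\|\widehat\omega\|_\infty\le C$. Put
$$\widehat\tau=\mathbb P_1[Y-\widehat m]-\mathbb P_0[\widehat\omega(Y-\widehat m)].$$
Lemmas B.1 and B.2, applied given the auxiliary sample, yield
$$\check\tau^*=\widehat\tau+\mathbb P_0[\widehat\omega(Y-m^*)]+n^{-1/2}B_n+o_P(n^{-1/2}). \tag{A.7}$$

Write $m^*=W^*+\lambda^*\widehat\omega$. Given $W^*$ and the data, $\lambda^*$ is normal with precision $1+N\mathbb P_0\widehat\omega^2/\sigma^2$. The derivative of its log density, evaluated at $\lambda^*$, is $N\mathbb P_0[\widehat\omega(Y-m^*)]/\sigma^2-\lambda^*$. This derivative is centered normal with variance equal to the precision. Therefore, given the data,
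$$\sqrt N\,\mathbb P_0[\widehat\omega(Y-m^*)]-\frac{\sigma^2\lambda^*}{\sqrt N}\sim N\Big(0,\ \sigma^2\mathbb P_0\widehat\omega^2+\frac{\sigma^4}{N}\Big),$$
independently of $B_n$. Lemma B.2 gives $\lambda^*=o_P(\sqrt N)$. Since $\bar\omega\to\omega$ in $L^2$, Lemma B.4 gives $\|\widehat\omega-\omega\|_2=o_P(1)$, and hence $\mathbb P_0\widehat\omega^2\to G_0\omega^2$ in probability. By (A.7), it remains to show that $\widehat\tau=T_n+o_P(n^{-1/2})$.

Put $f=m-\widehat m$. Functions in $\mathcal M$ are uniformly Hölder of order $s'=\min(s_m,1/2)$, so the histogram satisfies $E\|f\|_2^2\lesssim n^{-s'/p}+\sqrt n/n_b$. We have
$$\widehat\tau-T_n=(\mathbb P_1-G_1)f-(\mathbb P_0-G_0)[\widehat\omega f]-\mathbb P_0[(\widehat\omega-\omega)U]+G_0[(\omega-\widehat\omega)f]. \tag{A.8}$$
Given the auxiliary sample, the first three terms are centered with variances $o_P(1/n)$. For large $n$, $\widehat m\in\mathbb V$, so the last term equals
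$$G_0[(\omega-\bar\omega)m]-G_0[(\widehat\omega-\bar\omega)f].$$
The first part is $o(n^{-1/2})$ outside $\mathcal N_n(G)$. As $f$ is independent of $\widehat\omega$, Lemma B.4 bounds the second by $O_P(\ell^{5/2}n^{-1/2}\|f\|_2)=o_P(n^{-1/2})$.

(ii) Let $\nu$ have Lebesgue density $r=(\omega-\bar\omega)g_0$. Then $r$ is orthogonal to $\mathbb V$, and Taylor approximation gives $\|r\|_2\lesssim h^{s_\pi}$. If $f$ lies in the span of level $j$, its derivatives of order $p+1$ have $L^2$ norm $\lesssim2^{j(p+1)}\|f\|_2$. Its distance from $\mathbb V$ is therefore $\lesssim(2^jh)^{p+1}\|f\|_2$. By duality,
$$|\nu|_j\lesssim h^{s_\pi}\min\{1,(2^jh)^{p+1}\}. \tag{A.9}$$
Summing over $j$ and using $a^*\le1$ gives $n\|\nu\|_*^2\lesssim nh^{p+2(s_m+s_\pi)}\lesssim n^{-a^*}\ell^{12}$. Apply (A.1) with $t=1/(\sqrt n\log n)$. All constants are uniform over $\mathcal G(s_\pi)$.

(iii) By the Cauchy–Schwarz inequality within each level and (A.9),
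$$\sup_{m\in\mathcal M}|\nu(m)|\lesssim\sum_j2^{-js_m}|\nu|_j\lesssim h^{s_m+s_\pi}=o\big(1/(\sqrt n\log n)\big).\qquad∎$$

**Proof of Theorem 6.1.** We modify the two-mixture construction of Robins et al. (2009). The perturbations of the two functions are made only weakly correlated, and a change of measure converts the testing bound into a bound on volume.

*Step 1: Two priors.* Put $u_{jk}=2^{-jp/2}\psi_{jk}$. At each level $j\ge1$, choose a set $I_j$ of indices with $|I_j|\asymp2^{jp}$ whose support cubes are disjoint. For signs $\epsilon=(\epsilon_{jk})$, let the design $G^\epsilon$ have $\bar\pi=1/2$, $g_0=1$ and
$$\omega=1+\sum_{j\ge1}c_j\sum_{k\in I_j}\epsilon_{jk}u_{jk},\qquad c_j=c\,2^{-js_\pi}j^{-2}.$$
For small $c$, the $C^{s_\pi}$ norms of the levels sum to at most $1/2$. Thus $G^\epsilon\in\mathcal G(s_\pi)$. This family does not depend on $n$.

Choose $J$ with $2^{Jp}\asymp n\log^5n$, and put
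$$\delta=n^{-1/2}\log^2n,\qquad\rho=\delta\,2^{Js_m}/c_J,\qquad\kappa_n=|I_J|\rho^2\lesssim n^{a^*}\log^{18}n.$$
Since $a^*<1$, we have $\rho\to0$. Under $Q_0$, let $m\sim\mu$ be independent of the signs, which are independent and uniform. Let $Q_1$ have density $\prod_{k\in I_J}(1+\rho\epsilon_{Jk}z_{Jk})$ with respect to $Q_0$. Both laws have the same marginals for $m$ and for $\epsilon$. For every $\epsilon$ and $i=0,1$,
$$\mathrm{KL}(Q_i(\cdot\mid\epsilon),\mu)\le\kappa_n. \tag{A.10}$$

*Step 2: The priors are indistinguishable.* Reveal all coefficients except the pairs $(\epsilon_{Jk},z_{Jk})$, $k\in I_J$. Condition also on the treatment indicators, the control covariates, and the selected level $J$ cube, if any, that contains each treated unit. Because $\int u_{Jk}=0$, the law of these variables does not depend on the hidden pairs. The remaining data are independent across cubes, and data outside the cubes are uninformative.

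In cube $k$, the likelihood has two factors. One involves only $\epsilon_{Jk}$ and the treated covariates. The other involves only $z_{Jk}$ and the control outcomes. The likelihood ratio of the two mixtures in this cube is therefore $1+\rho\widehat\epsilon_k\widehat z_k$, where $\widehat\epsilon_k$ and $\widehat z_k$ are posterior means under $Q_0$. They are independent under $Q_0$, so the chi-square divergence is $\rho^2E\widehat\epsilon_k^2\,E\widehat z_k^2$.

Let the cube contain $N_{1k}$ treated and $N_{0k}$ control units. By Pinsker's inequality, each second moment is at most twice the mutual information between the coefficient and its data. That information is at most the average Kullback–Leibler divergence from the model with the coefficient set to zero. Hence
$$E\widehat\epsilon_k^2\lesssim N_{1k}c_J^2,\qquad E\widehat z_k^2\lesssim N_{0k}2^{-2Js_m}.$$
Kullback–Leibler divergence adds over cubes and is bounded by chi-square divergence. Since $E[N_{1k}N_{0k}]\lesssim n^22^{-2Jp}$, the total divergence between the two experiments is
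$$\lesssim\delta^2n^22^{-Jp}\asymp1/\log n\to0.$$

*Step 3: The targets are separated.* We have
$$\tau=-\int m\omega=\tau_--c_J2^{-J(s_m+p)}\sum_{k\in I_J}\epsilon_{Jk}z_{Jk},$$
where $\tau_-$ depends only on the revealed coefficients. Under either prior, $\tau-\tau_-$ has standard deviation $\lesssim2^{-Jp/2}=o(n^{-1/2})$. Its mean is zero under $Q_0$ and $-\delta'$ under $Q_1$, where $\delta'=\delta|I_J|2^{-Jp}/3\asymp\delta$.

Consider the test that selects $Q_1$ when $\widetilde\tau_n-\tau_-<-\delta'/2$. By Step 2, its error probabilities sum to at least $1-o(1)$. Apart from an event of vanishing probability, it errs only if $\sqrt n|\widetilde\tau_n-\tau|>\log n$. Thus
$$\max_{i=0,1}\int P_{m,G^\epsilon}\big(\sqrt n|\widetilde\tau_n-\tau|>\log n\big)\,dQ_i\ge\tfrac12-o(1), \tag{A.11}$$
where the $o(1)$ term does not depend on the estimator.

*Step 4: Change of measure.* Let $A_n^\epsilon$ be the set of trends in the theorem for the design $G^\epsilon$. For large $n$ and a maximizing $i$, (A.11) implies $Q_i(m\in A_n^\epsilon)\ge1/4$. Hence $Q_i(A_n^\epsilon\mid\epsilon)\ge1/8$ for a set of signs of probability at least $1/8$.

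For any law $Q$ and event $A$, the data processing inequality gives
$$Q(A)\log\frac1{\mu(A)}\le\mathrm{KL}(Q,\mu)+\log2. \tag{A.12}$$
By (A.10), those signs satisfy $\mu(A_n^\epsilon)\ge\exp(-8(\kappa_n+1))$. The law of $\epsilon$ does not depend on $n$. By the reverse Fatou lemma, some $\epsilon$ satisfies this inequality for infinitely many $n$. ∎

**Proof of Corollary 6.1.** If $a>a^*$, both priors above eventually belong to $\mathcal Q(n^a)$, and (A.11) gives the claim.

Let $a<a^*$. Apply (A.12) given $G$ and use Theorem 5.1(ii). Uniformly over $Q\in\mathcal Q(n^a)$,
$$Q\big(m\in\mathcal N_n(G)\big)\le(n^a+\log2)\,n^{-a^*}\log^{20}n\to0.$$
Use the estimator $\widehat\tau$, with the auxiliary sample split off from the data. On the event $\|\widehat\omega\|_\infty\le C$, the first three terms of (A.8) have variances $O(1/n)$, uniformly in $(m,G)$. So does $T_n-\tau$. Outside $\mathcal N_n(G)$, the last term is uniformly $o_P(n^{-1/2})$ by Lemma B.4. Thus $\sqrt n(\widehat\tau-\tau)$ is uniformly tight there. ∎

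## B Auxiliary Results

**Lemma B.1.** *Suppose $m^*-m$ is independent of the treated sample and the weights $e_i$, and $G_1(m^*-m)^2=o_P(1)$. Then $(\mathbb P_1-G_1)(m^*-m)=o_P(n^{-1/2})$ and*
$$\tau^*=\mathbb P_1[Y-m^*]+n^{-1/2}B_n+o_P(n^{-1/2}),\qquad B_n=\sqrt n\,\mathbb P_1[(e-1)(U-\mathbb P_1U)].$$
*The law of $B_n$ given the data and $m$ converges to $N(0,V_1)$ in probability.*

*Proof.* Put $f=m^*-m$. Given $f$, both $\mathbb P_1[f-G_1f]$ and $\mathbb P_1[e(f-G_1f)]$ are centered with variance at most $2G_1f^2/n_1$. Also $\mathbb P_1e\to1$, and
$$\tau^*=\mathbb P_1U-G_1f+\frac{n^{-1/2}B_n-\mathbb P_1[e(f-G_1f)]}{\mathbb P_1e}.$$
Among the treated, the sample variance of $U$ is consistent and $\max_iU_i^2/n_1=o_P(1)$. The Lindeberg theorem therefore applies to $B_n$ conditionally, and all claims follow. ∎

In the next two lemmas, $\mathbb H$ is the reproducing kernel Hilbert space of $K$, with norm $\|\sum c_{jk}\psi_{jk}\|_{\mathbb H}^2=\sum c_{jk}^2/q_j$.

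**Lemma B.2.** *Let Assumption 4 hold. Use the Gaussian working likelihood and the prior $W+\lambda f$, where $f$ is nonrandom with $\|f\|_\infty\le C$. Then, uniformly in $f$ and $m\in\mathcal M$,*
$$E\,G_0(m^*-m)^2\to0,\qquad E(\lambda^*)^2=o(N).$$

*Proof.* Add an independent point $X_0\sim G_0$ to the control covariates. On these $N+1$ points, let $\mathbf K$ be the prior covariance matrix and $\mathbf m$ the vector of values of $m$. Put $S=\mathbf K(\mathbf K+\sigma^2I)^{-1}$. Let $\sum_{i\ge1}a_iY_i$ and $k_0$ be the posterior mean and variance at $X_0$, given the $N$ controls. The Gaussian regression formulas and block inversion give
$$\sigma^2\sum_ia_i^2\le k_0,\qquad S_{00}=\frac{k_0}{k_0+\sigma^2},\qquad m(X_0)-\sum_ia_im(X_i)=\frac{((I-S)\mathbf m)_0}{1-S_{00}}.$$
The prior variance bounds $k_0$. By exchangeability of the $N+1$ points,
$$E\,G_0(m^*-m)^2\lesssim\frac{E\operatorname{tr}S+E|(I-S)\mathbf m|^2}{N+1}.$$

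Splitting the prior at level $J$ writes $\mathbf K$ as a sum of two positive semidefinite matrices, one of rank $\lesssim2^{Jp}$ and one of trace $\lesssim NJ^{-3}$. Weyl's inequality gives $\operatorname{tr}S\lesssim2^{Jp}+NJ^{-3}$. If $m_J$ is the truncation of $m$ at level $J$, the variational formula for ridge regression gives
$$|(I-S)\mathbf m|^2\le\sigma^2\mathbf m^\top(\mathbf K+\sigma^2I)^{-1}\mathbf m\le(N+1)\|m-m_J\|_\infty^2+\sigma^2\|m_J\|_{\mathbb H}^2. \tag{B.1}$$
Letting $N\to\infty$ and then $J\to\infty$ proves the first claim.

Now form all vectors and matrices from the $N$ controls alone, and put $A=(\mathbf K+\sigma^2I)^{-1}$. The posterior of $\lambda$ has variance at most one and mean $\mathbf f^\top A(\mathbf m+\mathbf U)$. Since $\mathbf f^\top A\mathbf f\le1$, (B.1) gives $(\mathbf f^\top A\mathbf m)^2\le\mathbf m^\top A\mathbf m=o(N)$. Finally, $E(\mathbf f^\top A\mathbf U)^2\le\|v\|_\infty/\sigma^2$. ∎

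For weights $a\in\mathbb R^N$, with $K_x=K(x,\cdot)$, define
$$b_a=\sqrt N\big(G_1K_X-\mathbb P_0[aK_X]\big)\in\mathbb H,\qquad\Gamma(a)=\sigma^2\mathbb P_0a^2+\|b_a\|_{\mathbb H}^2.$$
Under the prior (3.1) and the working likelihood, $\Gamma(a)/N$ is the mean squared error of $\mathbb P_0[aY]$ as a predictor of $G_1W$. The posterior of $G_1m^*$ is therefore $N(\mathbb P_0[\widehat aY],\Gamma(\widehat a)/N)$, where $\widehat a$ minimizes $\Gamma$. These are the kernel balancing weights of Kallus (2020) and Hirshberg, Maleki and Zubizarreta (2019), who also use the comparison $\Gamma(\widehat a)\le\Gamma(\omega)$.

**Lemma B.3.** *Let $G\in\mathcal G(0)$ and $\nu(f)=\sqrt N(G_1f-\mathbb P_0[\widehat af])$. There are events $A_N$, determined by the control covariates, such that $P(A_N)\to1$ and on $A_N$*
$$\sum_jq_j|\nu|_j^2\le\log N,\qquad\sum_jq_j^2|\nu|_j^2\lesssim\frac{\log^3N}{N}. \tag{B.2}$$
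*Moreover, $\mathbb P_0(\widehat a-\omega)^2\to0$ and $\Gamma(\widehat a)\to\sigma^2G_0\omega^2$ in probability.*

*Proof.* We first show that, with probability tending to one,
$$\|f\|_2^2\lesssim\mathbb P_0f^2+\frac{\log^2N}{N}\|f\|_{\mathbb H}^2\qquad\text{for all }f\in\mathbb H. \tag{B.3}$$
We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $r$, has expectation at least $tI$. Then its least eigenvalue is below $t/2$ with probability at most $de^{-t/(8r)}$.

Choose $J$ with $2^{Jp}\asymp N/\log^2N$. Taking $d,r\lesssim2^{Jp}$ and $t=N/C_0$ shows that $\|f\|_2^2\le2C_0\mathbb P_0f^2$ on the span of the levels $j\le J$, with probability tending to one. By the scalar Chernoff bound, we may also assume that every dyadic cube of side $2^{-J}$ has empirical mass $\lesssim2^{-Jp}$.

A component $f_j=\sum_kc_{jk}\psi_{jk}$ with $j>J$ then satisfies $\mathbb P_0f_j^2+\|f_j\|_2^2\lesssim2^{(j-J)p}\sum_kc_{jk}^2$. By the triangle and Cauchy–Schwarz inequalities, both the empirical and the $L^2$ norm of $\sum_{j>J}f_j$ are $\lesssim2^{-Jp/2}\|f\|_{\mathbb H}$. This proves (B.3).

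Put $b=b_{\widehat a}=\sum q_j\nu(\psi_{jk})\psi_{jk}$ and $\zeta=b_\omega$. The element $\zeta$ is a normalized sum of centered, bounded, independent terms. Hence $E\Gamma(\widehat a)\le E\Gamma(\omega)\lesssim1$. Let $A_N$ be the event that (B.3) holds and $\Gamma(\omega)\le\log N$.

The two sums in (B.2) are $\|b\|_{\mathbb H}^2$ and $\|b\|_2^2$, so the first bound is immediate. The first order condition for $\widehat a$ is
$$\sigma^2\widehat a_i=\sqrt N\,b(X_i). \tag{B.4}$$
Thus $\mathbb P_0b^2\lesssim(\log N)/N$ on $A_N$, and (B.3) gives the second bound.

Next, $\zeta-b=\sqrt N\,\mathbb P_0[(\widehat a-\omega)K_X]$. Taking the inner product with $b$ and using (B.4) yields
$$\sigma^2\mathbb P_0(\widehat a-\omega)^2+\|b\|_{\mathbb H}^2=\langle b,\zeta\rangle_{\mathbb H}-\sigma^2\mathbb P_0[(\widehat a-\omega)\omega]. \tag{B.5}$$
Both $b$ and $\zeta$ are $O_P(1)$ in $\mathbb H$. For fixed $J'$, the part of $b$ on levels $j\le J'$ is $o_P(1)$ by (B.2). The part of $\zeta$ on levels $j>J'$ has expected squared norm $\lesssim J'^{-3}$. Hence $\langle b,\zeta\rangle_{\mathbb H}=o_P(1)$.

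For $f\in\mathbb H$, we have $\mathbb P_0[(\widehat a-\omega)f]=\langle\zeta-b,f\rangle_{\mathbb H}/\sqrt N=o_P(1)$. This extends to $f=\omega$, because $\mathbb H$ is dense in $L^2(G_0)$ and $\mathbb P_0(\widehat a-\omega)^2=O_P(1)$. Both terms on the left of (B.5) therefore vanish, which proves the remaining claims. ∎

**Lemma B.4.** *Uniformly over $G\in\mathcal G(0)$, with probability tending to one, $\|\widehat\omega\|_\infty\lesssim1$ and $\|\widehat\omega-\bar\omega\|_\infty\lesssim\ell^{-1/4}$. Uniformly over $G$ and nonrandom $f\in L^2$,*
$$G_0[(\widehat\omega-\bar\omega)f]=O_P(\ell^{5/2}n^{-1/2}\|f\|_2).$$

*Proof.* On $\mathbb V$, define $\Sigma f=G_0[f(X)R(\cdot,X)]$. This operator is self-adjoint, acts separately on each cube, and has spectrum in $[1/C_0,C_0]$. Also $\Sigma\bar\omega=G_1R(\cdot,X)$. With $d_l=\omega_l-\bar\omega$, recursion (3.2) becomes
$$d_l=(I-\Sigma/\ell)d_{l-1}+\xi_l/\ell,\qquad\xi_l=(\mathbb P_1^{(l)}-G_1)R(\cdot,X)-(\mathbb P_0^{(l)}-G_0)[\omega_{l-1}(X)R(\cdot,X)].$$
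Let $\|f\|_\square$ be the largest root mean square of $f$ over the cubes. On $\mathbb V$ it is equivalent to the supremum norm, and $\|\bar\omega\|_\square\lesssim1$.

In an orthonormal polynomial basis on each cube, $\xi_l$ is determined by $\omega_{l-1}$ and the errors of boundedly many batch averages. These are averages of $h^{-p}$ times a bounded function supported on the cube. Since $n_bh^p\asymp\ell^2$, Bernstein's inequality bounds the probability that one such error exceeds $\ell^{-1/4}$ by $2\exp(-c\ell^{3/2})$. A union bound over cubes and batches shows that, with probability tending to one, $\|\xi_l\|_\square\lesssim\ell^{-1/4}(1+\|d_{l-1}\|_\square)$ for all $l$. For large $n$ this gives
$$\|d_l\|_\square\le\Big(1-\frac1{2C_0\ell}\Big)\|d_{l-1}\|_\square+C\ell^{-5/4}.$$
Iterating gives $\max_l\|\omega_l\|_\infty\le C_1$ for a constant $C_1$, and $\|d_{\ell^3}\|_\infty\lesssim\ell^{-1/4}$.

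Let $\widetilde f$ be the Lebesgue projection of $fg_0$ onto $\mathbb V$, and put $f_l=(I-\Sigma/\ell)^{\ell^3-l}\widetilde f$. Then $\|f_l\|_2\le C_0\|f\|_2$ and
$$G_0[(\widehat\omega-\bar\omega)f]=\langle d_0,f_0\rangle+\ell^{-1}\sum_{l=1}^{\ell^3}\Big((\mathbb P_1^{(l)}-G_1)f_l-(\mathbb P_0^{(l)}-G_0)[\omega_{l-1}f_l]\Big).$$
The first term is $O(e^{-\ell^2/C_0}\|f\|_2)$. Multiply summand $l$ by the indicator of $\|\omega_{l-1}\|_\infty\le C_1$, which leaves the sum unchanged with probability tending to one. The summands are then martingale differences with variances $\lesssim\|f\|_2^2/n_b$. The modified second term thus has variance $\lesssim\ell\|f\|_2^2/n_b\asymp\ell^5\|f\|_2^2/n$, and Chebyshev's inequality completes the proof. ∎
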